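# Cutting Planes on Level Sets and the Optimal Number of Iterations for Minimizing Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iteration complexity of deterministic methods that explore the current level set before moving inside it is studied, for convex functions on $\mathbb R^n$ with bounded level sets. When the whole level surface may be examined, reducing a given bound on the initial error by a factor $\varepsilon\le 1/2$ takes $(1+o(1))\sqrt n\,\operatorname{arcosh}(\varepsilon^{-1/2})$ iterations as $n\to\infty$. The algorithm attaining this bound takes Newton's step on strictly convex quadratics. It converges quadratically when the Hessian is positive definite and Lipschitz continuous near the minimizer.

When only polynomially many points or chords may be examined, the exponent changes from $1/2$ to $2/3$. For 1-Lipschitz functions with a minimizer in the unit ball, a second algorithm reaches error $\varepsilon$ in $4n^{2/3}\log(2/\varepsilon)$ iterations, using $O(n\log(1/\varepsilon))$ subgradients and $O(n^3\log(1/\varepsilon))$ comparisons. For $\varepsilon\le 1/n$, no deterministic method examining $n^{O(1)}$ points or chords improves this number of iterations by more than a factor $O(\log^{5/3}n)$. Arithmetic operations are not counted.

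**Keywords:** convex functions, level sets, cutting planes, information-based complexity.

## 1 Introduction

We consider the problem $\min_{x\in\mathbb R^n}f(x)$, where $f$ is convex and has bounded level sets. Our purpose is to find out how many iterations can be saved by looking at the level set through the current point.

Gaudioso and Monaco [6] (1994) obtained the Newton direction of a quadratic from supporting hyperplanes to its epigraph. Echebest, Guardarucci, Scolnik and Vacchino [4] built a method for quasiconvex functions from gradients at up to $n$ further points of one level surface. They proved global and local quadratic convergence, and observed that very few major iterations were needed. They also proposed the study of other methods based on such information, and asked for cheaper ones. They gave no global rate.

The classical bounds are linear in $n$. Methods that see $f$ only near their iterates need order $n\log(1/\varepsilon)$ iterations (Nemirovski and Yudin [13]). Moving to a center of the level set, an idea of Huard [7], gives the same order: the center of gravity multiplies the error by at most $n/(n+1)$. Randomized versions are analyzed by Patel, Smith and Zabinsky [15] and by Dabbene, Shcherbakov and Polyak [3]. Interior point methods [14] and simulated annealing [9] need only about $\sqrt n$ phases, but they use the objective inside the level set. Recent work on level set teleportation [11] and on comparison oracles [16] gives rates that depend on regularity parameters. To our knowledge, no bound sublinear in $n$ has been published for general convex functions with the information considered here.

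We prove that, for deterministic methods with unlimited access to the level surface, the optimal number of iterations is
$$(1+o(1))\,\sqrt n\,\operatorname{arcosh}(\varepsilon^{-1/2}).$$
Thus the best relative error that can be guaranteed after $s\sqrt n$ iterations tends to $1/\cosh^2 s$.

We then turn to deterministic methods that, like the one in [4], examine polynomially many points. For Lipschitz functions and $\varepsilon\le1/n$, their optimal number of iterations is $n^{2/3}\log(1/\varepsilon)$, up to a power of $\log n$. The algorithm attaining it needs no more subgradients, in order of magnitude, than an optimal cutting plane method.

Section 2 defines the step and derives its basic inequality. Section 3 gives the algorithm and its global rate, and Section 4 its local rate. Section 5 contains the matching lower bound. Section 6 treats methods that examine finitely many points. Two auxiliary results are proved in the Appendix.

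## 2 The search direction

Let $\mathcal F_n$ be the class of convex functions $f:\mathbb R^n\to\mathbb R$ with compact level sets. We write
$$f^*=\min f,\qquad L(t)=\{x:f(x)\le t\},\qquad C(t)=\{x:f(x)=t\}.$$
For $t>f^*$, the surface $C(t)$ is the boundary of $L(t)$. Norms are Euclidean, $B$ is the unit ball, and logarithms are natural.

**Definition 2.1:** A *level set method* is a deterministic rule generating $x_1,x_2,\dots$ from $x_0$ as follows. With $t_k=\min_{i\le k}f(x_i)$, the point $x_{k+1}$ may depend on all the triples $(y,f(y),\partial f(y))$ with $f(y)\ge t_k$.

We denote by $N_n(\varepsilon)$ the least $N$ such that some level set method, given $x_0$ and a positive number $V\ge f(x_0)-f^*$, guarantees $t_N-f^*\le\varepsilon V$ for all $f\in\mathcal F_n$.

The algorithm of [4] with unit steps is such a method. If a line search is used, each trial point that lowers the best value counts as an iteration.

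### 2.1 The envelope of the supporting hyperplanes

For $t>f^*$ let
$$e_t(z)=\sup\{t+g^T(z-y):\ y\in C(t),\ g\in\partial f(y)\}.$$

**Lemma 2.1:**

a) The function $e_t$ is convex, $e_t\le f$, $e_t=t$ on $C(t)$, and $\{e_t\le t\}=L(t)$.

b) If $f^*<t'<t$, then $e_{t'}\ge e_t$ on $L(t')$.

*Proof.* a) We only need to check that $e_t(z)>t$ for $z\notin L(t)$. The segment from a minimizer $x^*$ to $z$ meets $C(t)$ at some $y$. For $g\in\partial f(y)$ we have $g^T(y-x^*)\ge t-f^*>0$, and so $g^T(z-y)>0$.

b) Take $y\in C(t)$ and $g\in\partial f(y)$, and let $y'$ maximize $g^Tz$ on $L(t')$. Slater's condition holds, so $y'\in C(t')$ and $\mu g\in\partial f(y')$ for some $\mu>0$. The subgradient inequalities give
$$\mu g^T(y-y')\le t-t'\le g^T(y-y'),$$
hence $\mu\le1$. For $z\in L(t')$ we have $g^T(z-y')\le0$, and therefore
$$e_{t'}(z)\ge t'+\mu g^T(z-y')\ge t'+g^T(z-y')\ge t+g^T(z-y).\qquad\blacksquare$$

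Put $G(t)=t-\min e_t$, so that $G(t)\ge t-f^*$. For $0\le h\le G(t)$ define
$$S(t,h)=\{z:e_t(z)\le t-h\},\qquad r_t(h)=\big(\operatorname{vol}S(t,h)\big)^{1/n}.$$

Our step goes from the current point to the center of gravity of $S(t,h)$, for some $0<h<G(t)$. This set is a convex body contained in the interior of $L(t)$, so the step decreases $f$. If $f$ is a strictly convex quadratic, $S(t,h)$ is symmetric about the minimizer and the step is Newton's. Slices of a cutting plane model are also the basis of the level method [10].

### 2.2 The effect of one step

We use the Brunn–Minkowski inequality in the following form. The $n$th root of the volume of the compact level sets of a convex function is a concave function of the level, as long as these sets are nonempty.

Thus $r_t$ is concave. For $0<h<G(t)$, its secant through the abscissae $0$ and $h$ vanishes at
$$U(t,h)=\frac{h}{1-r_t(h)/r_t(0)}.$$
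By concavity,
$$t-f^*\le G(t)\le U(t,h).\tag{2.1}$$
The next lemma shows that a small decrease of $f$ forces a large decrease of this error bound.

**Lemma 2.2:** Let $0<h<G(t)$, and let $x^+$ be the center of gravity of $S(t,h)$. Put $t'=f(x^+)$ and $\delta=t-t'$. Assume $t'>f^*$ and $h<G(t')$. Then $U=U(t,h)$ and $U'=U(t',h)$ satisfy
$$\frac1{U'+\delta}\ \ge\ \frac1U+\frac{(1-h/U)\,(1-\delta/h)_+}{(n+1)\,\delta}.\tag{2.2}$$

*Proof.* Let $F=\max(e_t,e_{t'})$. By Lemma 2.1, $\{F\le t\}=L(t)$, and $\{F\le s\}=\{e_{t'}\le s\}$ for $s\le t'$. The function $\rho(s)=(\operatorname{vol}\{F\le t-s\})^{1/n}$ is concave and positive on $[0,\delta+h]$, with
$$\rho(0)=r_t(0),\qquad\rho(\delta)=r_{t'}(0),\qquad\rho(\delta+h)=r_{t'}(h).$$
Its secant through $\delta$ and $\delta+h$ vanishes at $U'+\delta$. To the right of $\delta+h$, this secant lies below the one through $0$ and $h$. Hence
$$\frac h{U'+\delta}\ge1-\frac{\rho(h)}{\rho(0)}.\tag{2.3}$$

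Take $g\in\partial f(x^+)$ and let $Z=\delta-g^T(z-x^+)$, with $z$ uniformly distributed in $S(t,h)$. Then $Z\ge t-f(z)\ge0$ and $\mathbb EZ=\delta$. Put $\xi=\Pr(Z\ge h)^{1/n}$. Since $F\ge t-Z$, we have
$$0<\rho(h)\le\xi\,r_t(h).\tag{2.4}$$
The function $s\mapsto\Pr(Z\ge s)^{1/n}$ is concave on $[0,h]$ and equals 1 at $0$. Therefore
$$(1-\xi)\,\delta\ \ge\ (1-\xi)\int_0^h\Big(1-(1-\xi)\frac sh\Big)^n ds=\frac{h(1-\xi^{n+1})}{n+1}.$$
Markov's inequality gives $\xi^{n+1}\le\xi^n\le\delta/h$, so $1-\xi\ge(h-\delta)_+/((n+1)\delta)$. Finally, (2.3) and (2.4) yield
$$\frac h{U'+\delta}\ge1-\xi\Big(1-\frac hU\Big)=\frac hU+(1-\xi)\Big(1-\frac hU\Big),$$
and (2.2) follows. ∎

## 3 The general algorithm and global convergence

The depth $h$ is kept fixed until the error bound $D_k$ has fallen by a large factor.

**Algorithm 3.1**

Given $x_0$ and a positive $V\ge f(x_0)-f^*$, set $M=2n^{1/8}$, $D=V$, $h=V/M^2$ and $k=0$.

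*Step 1.* If $0\in\partial f(x_k)$, stop. Else put $t_k=f(x_k)$ and $D_k=\min\{D,G(t_k)\}$.

*Step 2.* If $D_k\le Mh$, replace $h$ by $D_k/M^2$.

*Step 3.* Let $x_{k+1}$ be the center of gravity of $S(t_k,h)$. Put $\delta_k=t_k-f(x_{k+1})$ and $D=D_k-\delta_k$. Increase $k$ and return to Step 1. •

Only subgradients on the current level surface are used, and the algorithm is affinely invariant. At Step 3 we always have
$$t_k-f^*\le D_k\le G(t_k),\qquad Mh<D_k\le M^2h,\tag{3.1}$$
so the step is well defined.

A *phase* is a maximal run of iterations using the same $h$, and its *scale* is $W=M^2h$. The first scale is at most $V$. Each later scale is at most $1/M$ times the preceding one. Put
$$\kappa=(n+1)(1-1/M)^{-2}.$$

**Lemma 3.1:** If the iterations $a,\dots,a+J$ belong to one phase of scale $W$, and $0<d<D_{a+J}$, then
$$J\le M^3+\sqrt\kappa\,\operatorname{arcosh}\sqrt{W/d}.$$

*Proof.* Let $d_k=d+t_k-t_{a+J}$ and $U_k=U(t_k,h)$. Since $D_k\ge D_{k+1}+\delta_k$, relations (2.1) and (3.1) give $d_k<D_k\le U_k$ and $d_a<W$.

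For $a\le k<a+J$, Lemma 2.2 gives $U_{k+1}+\delta_k\le U_k$. If moreover $\delta_k\le h/M$, then, since $h/U_k<1/M$, it gives
$$\frac1{U_{k+1}+\delta_k}\ge\frac1{U_k}+\frac1{\kappa\delta_k}.$$
The $\delta_k$ add up to less than $W=M^2h$, so at most $M^3$ of them exceed $h/M$. Now apply Lemma A.1, noting that $\omega\ge\kappa^{-1/2}$ there. ∎

**Theorem 3.1:** There is an absolute constant $c$ such that, for every $f\in\mathcal F_n$ and $0<\varepsilon<1$, Algorithm 3.1 reaches $f(x_k)-f^*\le\varepsilon V$ in at most
$$\Big(1+\frac c{\log 2n}\Big)\sqrt n\,\operatorname{arcosh}(\varepsilon^{-1/2})+9n^{3/8}$$
iterations.

*Proof.* Put $A=\operatorname{arcosh}(\varepsilon^{-1/2})$ and suppose $t_N-f^*>\varepsilon V$. Let the iterations $0,\dots,N$ meet $p$ phases. The last scale lies between $\varepsilon V$ and $VM^{1-p}$, so
$$p-1\le\frac{\log(1/\varepsilon)}{\log M}\le\frac{2A}{\log M}.$$
Apply Lemma 3.1 with $d=W/M$ to the first $p-1$ phases, and with $d=\varepsilon V$ to the last one. This gives
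$$N+1\le p(1+M^3)+\sqrt\kappa\Big[(p-1)\operatorname{arcosh}\sqrt M+\operatorname{arcosh}\sqrt{M^{1-p}/\varepsilon}\Big].$$
The function $\operatorname{arcosh}y-\log y$ is increasing and bounded by $\log2$. Hence the bracket is at most $A+(p-1)\log2$. The result follows from
$$1+M^3\le9n^{3/8},\qquad\sqrt\kappa=\sqrt n\,(1+O(1/M)),\qquad\log M\ge\tfrac18\log2n.\qquad\blacksquare$$

## 4 Local quadratic convergence

**Theorem 4.1:** Suppose the Hessian of $f\in\mathcal F_n$ is Lipschitz continuous near a minimizer $x^*$ and positive definite at $x^*$. Then Algorithm 3.1 either stops at $x^*$ or converges to it with $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$.

*Proof.* The minimizer is unique, so convergence follows from Theorem 3.1. By affine invariance we may assume $x^*=0$, $f^*=0$ and $\nabla^2f(0)=I$. Write $t=t_k=r^2/2$.

For $y\in C(t)$ and $u=y/\|y\|$, both $y$ and $\nabla f(y)$ equal $ru+O(r^2)$. Every unit vector $u$ occurs. Hence, uniformly for $\|z\|\le2r$,
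$$e_t(z)=t-r^2+r\|z\|+O(r^3).$$
Thus $G(t)=r^2+O(r^3)$. By (3.1), $h<G(t)/2$, so $R=r-h/r$ lies in $[r/3,r]$ for small $r$.

The set $S(t,h)$ lies between two balls centered at $0$ with radii $R\pm O(r^2)$. A fraction $O(r)$ of its volume is outside the smaller ball, so its center of gravity has norm $O(r^2)$. Since $\|x_k\|=r+O(r^2)$, the result follows. ∎

## 5 Optimality of the rate

**Theorem 5.1:** For all $n$ and $0<\varepsilon<1$,
$$N_n(\varepsilon)\ge\frac{\operatorname{arcosh}(\varepsilon^{-1/2})}{\operatorname{arsinh}(n^{-1/2})}\ge\sqrt n\,\operatorname{arcosh}(\varepsilon^{-1/2}).$$

*Proof.* The level sets will be simplices. After each iteration, one facet starts to move inward faster.

Fix a method, an integer $N$, and numbers $\alpha>0$ and $1<\nu<n+1$. Define $\omega$ by $\tanh\omega=\nu^{-1/2}$. Put $q=\cosh\omega$, $\beta_k=\alpha+k\omega$ and
$$\tau_k=\tanh\beta_k,\qquad\sigma_k=\frac1{q^k\cosh\beta_k},\qquad v_k=\frac{\sinh\beta_k}{q^k}.$$
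Then $\delta_k:=\tau_{k+1}-\tau_k=\sinh\omega/(\cosh\beta_k\cosh\beta_{k+1})$. The addition formulas give
$$\sigma_k-v_{k+1}\delta_k=\sigma_{k+1},\qquad\sigma_k-v_k\delta_k=q^2\sigma_{k+1}.\tag{5.1}$$
Subtracting,
$$(v_{k+1}-v_k)\delta_k=q^2\sigma_{k+1}/\nu>0.\tag{5.2}$$

Let $\lambda_1,\dots,\lambda_n$ be the coordinates of $\mathbb R^n$, and let $\lambda_0=\sigma_0-\sum_{j\ge1}\lambda_j$. Given indices $j_0,\dots,j_{k-1}\in\{0,\dots,n\}$, define
$$a_j^k(\tau)=\frac{v_0(\tau-\tau_0)}{n+1}+\sum_{i<k,\ j_i=j}(v_{i+1}-v_i)(\tau-\tau_i)_+,$$
$$f_k(x)=\max_{0\le j\le n}\big[-(a_j^k)^{-1}(\lambda_j(x))\big].$$
Each $a_j^k$ is a convex increasing bijection of $\mathbb R$, so $f_k$ is convex. Its level sets are
$$\{f_k\le-\tau\}=\{x:\lambda_j(x)\ge a_j^k(\tau)\text{ for all }j\},$$
and hence $f_k\in\mathcal F_n$. By (5.1) and induction,
$$\sum_j\big(\lambda_j(x)-a_j^k(\tau)\big)=\sigma_k-v_k(\tau-\tau_k)\qquad\text{for }\tau\ge\tau_k.\tag{5.3}$$
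Whatever indices are chosen later, $\max(f_l,-\tau_k)=\max(f_k,-\tau_k)$ for all $l\ge k$.

Give the method $V=\coth\beta_N$ and a point $x_0$ with $f_0(x_0)=0>-\tau_0$. Suppose that $f_k(x_i)>-\tau_k$ for all $i\le k$. The information available at iteration $k$ is then the same for all later choices of indices, so it determines $x_{k+1}$.

By (5.1) and (5.3), the $n+1$ numbers $\lambda_j(x_{k+1})-a_j^k(\tau_{k+1})$ add up to $q^2\sigma_{k+1}$. By (5.2), one of them is smaller than $(v_{k+1}-v_k)\delta_k$. Choosing its index as $j_k$ gives $f_{k+1}(x_{k+1})>-\tau_{k+1}$, and the induction continues.

For $f=f_N$, formula (5.3) shows that $-f^*=\tau_N+\sigma_N/v_N=\coth\beta_N=V$. The relative error after $N$ iterations therefore exceeds $1-\tanh^2\beta_N=1/\cosh^2\beta_N$. Letting $\alpha\to0$ and $\nu\to n+1$ makes $\beta_N$ tend to $N\operatorname{arsinh}(n^{-1/2})$. ∎

Theorems 3.1 and 5.1 together give the first main result.

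**Corollary 5.1:** For every fixed $\varepsilon_0<1$, uniformly in $0<\varepsilon\le\varepsilon_0$,
$$\lim_{n\to\infty}\frac{N_n(\varepsilon)}{\sqrt n\,\operatorname{arcosh}(\varepsilon^{-1/2})}=1.$$

**Remark 5.1:** For general quasiconvex functions, the bisection argument of [13] still applies. Take $B_0=[-1,1]^n$ with $x_0$ on its boundary, and a small $\eta>0$. Let $d_k$ be the $\ell_\infty$ distance to the complement of the box $B_k$. Bisect the box $\{d_k\ge\eta\}$, using the coordinates cyclically, and let $B_{k+1}$ be a half whose interior misses $x_{k+1}$. The function
$$f=\operatorname{dist}_\infty(\cdot,B_0)-\sum_{k<N}\min(\eta,d_k)-d_N$$
is quasiconvex, with $f(x_0)-f^*\le1$ and $f(x_k)\ge-k\eta$. Its part above the level $-(k+1)\eta$ depends only on $B_0,\dots,B_k$. The final error is at least $\max d_N$, which tends to $2^{-\lceil N/n\rceil}$ as $\eta\to0$. So convexity cannot be weakened to quasiconvexity in Corollary 5.1.

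## 6 Methods that examine finitely many points

**Definition 6.1:** A *probe at level $t$* is one of the following queries.

- A point $y$. The answer is "$f(y)<t$" if this holds, and $(f(y),\partial f(y))$ otherwise.
- A line. The answer is the open chord of that line on which $f<t$, which may be empty.

A *method with $P$ probes* is a level set method that knows $f$ only through the pairs $(f(x_k),\partial f(x_k))$ and at most $P$ probes in total, each at the current level $t_k$.

An iteration of [4] with unit step uses at most $2n$ probes. In this section $x_0=0$, and $\mathcal G_n$ is the class of 1-Lipschitz functions in $\mathcal F_n$ with a minimizer in $B$. With unlimited information, Theorem 3.1 applies to this class with $V=1$.

### 6.1 A biased center

We modify the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [17]. Write ellipsoids as $x+TB$, with $T$ symmetric positive definite. For a polytope $X$ with nonempty interior and an affine function $\psi$, let
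$$\Phi(X,\psi)=\max\{\log\det T+\psi(x):\ x+TB\subset X\}.\tag{6.1}$$
This is a convex program that satisfies Slater's condition.

Take coordinates in which an optimal ellipsoid is $B$. The active constraints are $u_i^Tz\le1$ with $\|u_i\|=1$. As in John's theorem [8], the optimality conditions give multipliers $c_i\ge0$ with
$$\sum c_iu_iu_i^T=I,\qquad\sum c_iu_i=\nabla\psi,\qquad\text{and hence}\quad\sum c_i=n.\tag{6.2}$$
By Carathéodory's theorem, at most $n(n+3)/2$ indices are needed. In the original coordinates we call the vectors $p^i=Tu_i$ the *contact directions*.

**Algorithm 6.1**

Set $X=[-2,2]^n$, $\psi=0$, $\lambda=\frac12n^{-1/3}$ and $k=0$. Stop whenever a zero subgradient is found.

*Step 1.* Solve (6.1), obtaining a center $x$ and contact directions $p^i$.

*Step 2.* Probe the points $x\pm p^i/2$ in turn. At the first such point $y$ with $f(y)\ge t_k$, take $g\in\partial f(y)$, add the constraint $g^T(z-y)\le0$ to $X$, and return to Step 1.

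*Step 3.* If there is no such point, put $x_{k+1}=x$ and take $g\in\partial f(x)$. With $b=\max_i|g^Tp^i|$, replace $\psi(z)$ by
$$\psi(z)+\lambda\,g^T(x-z)/b.$$
Increase $k$ and return to Step 1. •

**Lemma 6.1:** A cut in Step 2 decreases $\Phi$ by at least $1/40$. Step 3 increases $\Phi$ by at most $n\lambda^2$.

*Proof.* For $w>-1$ let
$$\phi(w)=w-\log(1+w)=w^2\int_0^1\frac{s\,ds}{1+sw}.$$
The ratio $\phi(w)/w^2$ is decreasing, and in particular $\phi(w)\ge\phi(|w|)$.

Use the coordinates of (6.2). Let $y+AB\subset X$ be any ellipsoid, and put $w_i=-u_i^Ty$. Then $0<u_i^TAu_i\le\|Au_i\|\le1+w_i$. The objective value of this ellipsoid falls short of $\Phi$ by
$$\ell=\sum c_iw_i-\log\det A.$$
By concavity of the logarithm,
$$\log\det A=\sum c_i\,u_i^T(\log A)u_i\le\sum c_i\log(1+w_i).$$
Also $\sum c_iw_i\ge\operatorname{tr}A-n$. If $\mu$ is the least eigenvalue of $A$, these two facts give
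$$\ell\ge\sum c_i\phi(|w_i|),\qquad\ell\ge\phi(\mu-1).\tag{6.3}$$

Suppose the ellipsoid also satisfies a cut through a point of norm $1/2$. Then $\mu\le1/2+\|y\|$. If $\|y\|\le1/4$, we get $\ell\ge\phi(-1/4)$. If $\|y\|>1/4$, the relations $|w_i|\le\|y\|$ and $\sum c_iw_i^2=\|y\|^2$ give $\ell\ge\phi(\|y\|)$. In both cases $\ell\ge\phi(1/4)>1/40$.

In Step 3, the term added to $\psi(y)$ equals $(\lambda/b)\sum c_i(g^Tu_i)w_i$, which is at most $\lambda\sum c_i|w_i|$. By (6.3), and since $\lambda\le1/2$, the increase of $\Phi$ is at most
$$n\max_{s\ge0}\big(\lambda s-\phi(s)\big)=n\phi(-\lambda)\le n\lambda^2.\qquad\blacksquare$$

**Theorem 6.1:** Let $f\in\mathcal G_n$, $0<\varepsilon\le1/2$ and $\Lambda=\log(2/\varepsilon)$. Algorithm 6.1 reaches $f(x_k)-f^*\le\varepsilon$ with at most $4n^{2/3}\Lambda$ iterations, $54n\Lambda$ subgradients and $216n^3\Lambda$ probes.

*Proof.* Put $\Delta_k=t_k-f^*$ and $\delta_k=\Delta_k-\Delta_{k+1}$. In Step 3,
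$$f(x)\pm\tfrac12g^Tp^i\le f(x\pm p^i/2)<t_k.$$
Hence $\delta_k>0$ and $b\le2\delta_k$. Also $b>0$ when $g\ne0$, because the $p^i$ span $\mathbb R^n$.

Suppose that $N$ iterations and $J$ cuts have been made, and that $\Delta_N>\varepsilon$. Let $x^*\in B$ be a minimizer. No cut removes a point of $L(t_N)$, so $x^*+\varepsilon B\subset X$. Moreover,
$$\psi(x^*)\ge\frac\lambda2\sum_{k<N}\frac{\Delta_{k+1}}{\delta_k}\ge\frac\lambda2\sum_{k<N}\Big(\frac1{\log(\Delta_k/\Delta_{k+1})}-1\Big)\ge\frac\lambda2\Big(\frac{N^2}\Lambda-N\Big).$$
The last step uses the Cauchy–Schwarz inequality and $\Delta_0\le1$.

Initially $\Phi=n\log2$. Lemma 6.1 therefore gives
$$n\log\varepsilon+\frac\lambda2\Big(\frac{N^2}\Lambda-N\Big)\le n\log2+Nn\lambda^2-\frac J{40}.$$
Write $N=sn^{2/3}\Lambda$. Since $n\lambda^2+\lambda/2\le n^{1/3}/2$, we obtain
$$\frac{s^2}4+\frac J{40n\Lambda}\le1+\frac s2.$$
Thus $s\le1+\sqrt5$ and $J\le50n\Lambda$.

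Accuracy $\varepsilon$ is therefore reached within $(1+\sqrt5)n^{2/3}\Lambda+1\le4n^{2/3}\Lambda$ iterations. Step 1 is executed at most $54n\Lambda$ times. Each execution is followed by at most $n(n+3)\le4n^2$ probes and uses one subgradient. ∎

**Remark 6.1:** Algorithm 6.1 uses only comparisons with $f(x_k)$ and normals to level sets. It therefore generates the same points for every quasiconvex function obtained from $f$ by a strictly increasing transformation.

### 6.2 Optimality of the exponent 2/3

**Theorem 6.2:** Let $n\ge2$, $P\ge1$ and $0<\varepsilon\le1/n$. A method with $P$ probes that guarantees error at most $\varepsilon$ on $\mathcal G_n$ needs at least
$$\left\lfloor\Big(\frac n{1024\log(2nP)}\Big)^{2/3}\right\rfloor\left\lfloor\frac{\log(1/\varepsilon)}{\log n}\right\rfloor$$
iterations in the worst case.

For the proof we enlarge the class of methods. A *free method* has no starting point and chooses $x_1,x_2,\dots$ deterministically. It may probe at any level $t\ge\min\{0,f(x_1),\dots,f(x_k)\}$. A method of Definition 6.1 with $N$ iterations is a free method with $N+1$ iterates.

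We call $f$ *admissible* if it is convex, 1-Lipschitz, and satisfies $\|z\|-2\le f(z)\le\|z\|$.

*Proof.* Let $m$ be the first factor in the bound, and assume $m\ge1$. Put $\gamma=m^{-3/4}/16$ and $\eta=\gamma^2/4$. Then $\eta=1/(1024m^{3/2})>1/n$. We prove the following statement by induction on $p$:

> For every free method with $P$ probes there is an admissible $f$, with a minimizer in $B$, such that the first $pm$ iterates have error at least $\eta^p$.

The theorem follows by taking for $p$ the second factor in the bound, since then $\eta^p>\varepsilon$.

For $p=0$ take $f(z)=\|z\|$. Let $p\ge1$. Lemma B.1 gives an admissible $f_1$ and a point $\bar x$ with $\|\bar x\|=1/2$, such that $f_1(\bar x)\le-4\gamma$ and $f_1(x_i)\ge-\gamma$ for $i\le m$. For an admissible $\tilde f$, define
$$f_2(z)=-2\gamma+\eta\,\tilde f\big((z-\bar x)/\gamma\big),\qquad f=\max(f_1,f_2).$$
We have $f_2(z)\le-2\gamma+\frac\gamma4\|z-\bar x\|$. This is less than $-\gamma$ if $\|z\|\le2$, and less than $\|z\|-2$ otherwise. So $f_2<\max(-\gamma,f_1)$ everywhere. Hence $f$ is admissible, and the method runs on $f$ exactly as on $f_1$ up to $x_m$.

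From then on $f_1$ is fixed. Each probe of $f$ at a level $t$ can be answered by one probe of $\tilde f$ at the level $(t+2\gamma)/\eta$, which is an allowed level for $\tilde f$. The rest of the run is thus a free method for $\tilde f$. Choose $\tilde f$ by the induction hypothesis.

On $\bar x+\gamma B\subset B$ we have $f_1\le-3\gamma\le f_2$. This ball contains a minimizer of $f_2$, which therefore minimizes $f$. Hence $f^*=\min f_2\le-2\gamma$. The first $m$ iterates have error at least $\gamma\ge\eta^p$. The next $(p-1)m$ have error at least $\eta\cdot\eta^{p-1}$. ∎

**Remark 6.2:** Any deterministic first order method with $P$ evaluations becomes a method with $P$ probes if only the evaluations that lower its best value are called iterations. Theorems 5.1 and 6.2 therefore also bound from below the number of such improvements in the usual black box model.

## 7 Conclusions

For convex functions, information on the level sets lowers the dependence of the number of iterations on the dimension. With the whole level surface it falls from $n$ to $\sqrt n$, and the constant is determined asymptotically. With polynomially many deterministic probes it falls to $n^{2/3}$, up to logarithms.

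The lower bounds concern deterministic methods only. Algorithm 3.1 is conceptual, and Algorithm 6.1 assumes that the convex programs (6.1) are solved exactly. We do not know whether a deterministic method can keep $O(n^{2/3}\log(1/\varepsilon))$ iterations with only $O(n\log(1/\varepsilon))$ probes in total.

## A A scalar recurrence

**Lemma A.1:** Let $\kappa>1$ and $\tanh\omega=\kappa^{-1/2}$. Let $d_0>\dots>d_J>0$, $\delta_k=d_k-d_{k+1}$ and $U_k>d_k$. Suppose that $U_{k+1}+\delta_k\le U_k$ for all $k<J$, and that
$$\frac1{U_{k+1}+\delta_k}\ge\frac1{U_k}+\frac1{\kappa\delta_k}\tag{A.1}$$
holds for $I$ of these indices. Then $\cosh^2(I\omega)\le d_0/d_J$.

*Proof.* Define
$$\varphi_k=d_k-\frac{d_k^2}{U_k}>0,\qquad b_k=\frac1{d_J}-\frac1{d_k},\qquad Q_k=b_k\varphi_k.$$
Then $Q_J=0$ and $Q_0+1\le d_0/d_J$.

Fix $k$, omit that index, and use primes for the index $k+1$. Put
$$a=b-b'=\frac\delta{dd'},\qquad\tilde\varphi=d-\frac{d^2}{U'+\delta}.$$
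A direct calculation gives
$$\frac1{\tilde\varphi}=\frac1d+\frac1{U'-d'}=\frac1{\varphi'}-a.$$
Hence $s=a\varphi'$ lies in $(0,1)$, and $\tilde\varphi=\varphi'/(1-s)$. From $U'+\delta\le U$ we get $\varphi\ge\tilde\varphi\ge\varphi'$, so $Q\ge Q'$.

If (A.1) holds, it remains true with $(1-1/\kappa)/U$ in place of $1/U$. Since $d-d^2/\delta=-1/a$, it follows that
$$(\kappa-1)\varphi\ge\kappa\tilde\varphi+\frac1a=\varphi'\Big(\frac\kappa{1-s}+\frac1s\Big).$$
Multiply by $b$, and use $b\varphi'=Q'+s$ and the Cauchy–Schwarz inequality:
$$(\kappa-1)(Q+1)\ge\frac{\kappa(Q'+1)}{1-s}+\frac{Q'}s\ge\Big(\sqrt{\kappa(Q'+1)}+\sqrt{Q'}\Big)^2.$$
Now $\sinh\omega=(\kappa-1)^{-1/2}$ and $\cosh\omega=\sqrt\kappa\,\sinh\omega$. Writing $Q'=\sinh^2\alpha$, the last inequality reads $Q+1\ge\cosh^2(\alpha+\omega)$.

Thus, as $k$ goes from $J$ down to $0$, the quantity $\operatorname{arsinh}\sqrt{Q_k}$ never decreases, and it increases by at least $\omega$ on $I$ occasions. ∎

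## B A resisting function

The linear pieces below are those of Nemirovski [12]. The idea of hiding them behind a wall is due to Bubeck, Jiang, Lee, Li and Sidford [2]. Here the wall is only provisional, and the final function keeps just its tangent planes at the examined points. Determinism enters at that point, as it does in Elekes's lower bound for computing volumes [5].

**Lemma B.1:** Let $m\ge1$ be an integer with $1024\,m^{3/2}\log(2nP)\le n$, and let $\gamma=m^{-3/4}/16$. For every free method with $P$ probes there are an admissible $f$ and a point $\bar x$ with $\|\bar x\|=1/2$, such that $f(\bar x)\le-4\gamma$ and $f(x_i)\ge-\gamma$ for $i\le m$.

*Proof.* Put $\delta=\gamma/m$ and $\theta=8\gamma\sqrt m\le1/2$. We shall choose orthonormal vectors $u_1,\dots,u_m$ one at a time. Let $\pi_k$ be the orthogonal projector onto the complement of $u_1,\dots,u_k$, and put
$$\ell_i(z)=\theta u_i^Tz-(i-\tfrac12)\delta,\qquad w_k(z)=\|\pi_kz\|-5\gamma,\qquad\bar x=-\frac1{2\sqrt m}\sum_{i=1}^mu_i.$$

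*The answers.* There are stages $k=0,\dots,m$. At stage $k$ the vectors $u_1,\dots,u_k$ are known. Let $F_k$ be the maximum of $\|z\|-2$, of $\ell_1,\dots,\ell_k$, of $w_k$, and of the affine functions recorded at earlier stages.

If $k\ge1$, we give the method the value and subdifferential of $F_k$ at $x_k$. If $k<m$, we answer its probes according to $F_k$ until it chooses $x_{k+1}$. The following points are *marked* at stage $k$:

- the iterates $x_k$ (if $k\ge1$) and $x_{k+1}$ (if $k<m$);
- the probed points;
- the endpoints of each nonempty chord;
- for each empty chord, a minimizer of $F_k$ on its line.

For every marked $y$ with $\pi_ky\ne0$, we record the affine function $v^Tz-5\gamma$, where $v=\pi_ky/\|\pi_ky\|$. It is the tangent plane of $w_k$ at $y$. At most $2P+2m\le2nP$ functions are recorded in all.

*The choice of the vectors.* We require that every $v$ recorded at stage $k$ satisfy
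$$|v^Tu_i|\le2\gamma\quad(i>k),\qquad|v^T\bar x|\le\gamma.\tag{B.1}$$
For a fixed unit vector $v$ and a uniformly distributed unit vector $u$ in dimension $d$, we have $\Pr(|v^Tu|>s)\le2e^{-ds^2/2}$ ([1], Lemma 2.2).

Suppose $u_1,\dots,u_k$ are completed uniformly at random to an orthonormal $m$-tuple. Each $u_i$ with $i>k$, and the direction of $\pi_k\bar x$, is then uniform in a space of dimension $n-k\ge n/2$. Also $v^T\bar x=v^T\pi_k\bar x$ and $\|\pi_k\bar x\|\le1/2$. So each inequality in (B.1) fails with probability at most $2e^{-n\gamma^2}$.

Consider the conditional expected number of failures among the vectors $v$ recorded so far. We choose each $u_{k+1}$ so that this number does not increase, which is possible by averaging. Each new record adds at most $2(m+1)e^{-n\gamma^2}$ to it. Since $n\gamma^2\ge4\log(2nP)$, the final number of failures is at most $4n^2Pe^{-n\gamma^2}<1$. Hence (B.1) always holds.

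*The function.* Let $f$ be the maximum of $\|z\|-2$, of $\ell_1,\dots,\ell_m$, and of all the recorded functions. It is admissible. We have $\theta u_i^T\bar x=-4\gamma$, so (B.1) gives $f(\bar x)\le-4\gamma$.

*Consistency.* Let $y$ be marked at stage $k$, and let $i>k$. By (B.1),
$$|\theta u_i^Ty|\le2\gamma\theta\|\pi_ky\|=\frac{\|\pi_ky\|}{16m}.$$
If $\|\pi_ky\|<8\gamma$, this is less than $\delta/2$. If $\|\pi_ky\|\ge8\gamma$, then $w_k(y)\ge\frac38\|\pi_ky\|>\max\{0,\ell_i(y)\}$. In both cases
$$\ell_i(y)<\max\{-k\delta,\,w_k(y)\},\qquad\max\{\ell_{k+1}(y),\,w_k(y)\}>-(k+1)\delta.\tag{B.2}$$
Apply the second inequality at $y=x_{k+1}$. If the maximum is attained by $w_k$, then $\pi_ky\ne0$ and the tangent plane at $y$ has been recorded. Thus $F_{k+1}(x_{k+1})>-(k+1)\delta$. It follows that all probes of stage $k$ are made at levels $t\ge-k\delta$.

The functions recorded at stage $k$ or later are minorants of $w_k$. If $w_k(y)\ge-k\delta$, then $w_k$ is differentiable at $y$ and its tangent plane there has been recorded. Together with the first inequality in (B.2), this shows the following for every $y$ marked at stage $k$:

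- if $F_k(y)\ge-k\delta$, then $f(y)=F_k(y)$ and $\partial f(y)=\partial F_k(y)$;
- if $F_k(y)<-k\delta$, then $f(y)<-k\delta$.

So the answers at the iterates and at the probed points are correct for $f$.

At both endpoints of a nonempty chord, $f$ equals $t$ and has a negative derivative in the inward direction. By convexity, the chord is correct for $f$. For an empty chord, $f\ge t$ at the marked point and some subgradient there is orthogonal to the line, so $f\ge t$ on the whole line.

The method applied to $f$ therefore produces $x_1,\dots,x_m$, and $f(x_i)>-i\delta\ge-\gamma$. ∎

## References

[1] BALL, K., "An elementary introduction to modern convex geometry", in *Flavors of Geometry*, Cambridge Univ. Press, 1997, 1-58.

[2] BUBECK, S., Q. JIANG, Y.T. LEE, Y. LI and A. SIDFORD, "Complexity of highly parallel non-smooth convex optimization", *Advances in Neural Information Processing Systems*, 32(2019).

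[3] DABBENE, F., P.S. SHCHERBAKOV and B.T. POLYAK, "A randomized cutting plane method with probabilistic geometric convergence", *SIAM J. Optimization*, 20(2010), 3185-3207.

[4] ECHEBEST, N., M.T. GUARDARUCCI, H. SCOLNIK and M.C. VACCHINO, "Cutting planes and a biased Newton direction for minimizing quasiconvex functions".

[5] ELEKES, G., "A geometric inequality and the complexity of computing volume", *Discrete Comput. Geom.*, 1(1986), 289-292.

[6] GAUDIOSO, M. and M.F. MONACO, "The Newton direction and the cutting plane", *European Journal of Operational Research*, 73(1994), 172-174.

[7] HUARD, P., "Resolution of mathematical programming with nonlinear constraints by the method of centres", in *Nonlinear Programming*, J. Abadie, ed., North-Holland, 1967.

[8] JOHN, F., "Extremum problems with inequalities as subsidiary conditions", in *Studies and Essays Presented to R. Courant*, Interscience, 1948, 187-204.

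[9] KALAI, A.T. and S. VEMPALA, "Simulated annealing for convex optimization", *Mathematics of Operations Research*, 31(2006), 253-266.

[10] LEMARÉCHAL, C., A. NEMIROVSKII and Yu. NESTEROV, "New variants of bundle methods", *Mathematical Programming*, 69(1995), 111-147.

[11] MISHKIN, A., A. BIETTI and R.M. GOWER, "Level set teleportation: an optimization perspective", arXiv:2403.03362.

[12] NEMIROVSKI, A., "On parallel complexity of nonsmooth convex optimization", *J. Complexity*, 10(1994), 451-463.

[13] NEMIROVSKI, A. and D. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, John Wiley & Sons, 1983.

[14] NESTEROV, Yu. and A. NEMIROVSKII, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[15] PATEL, N.R., R.L. SMITH and Z.B. ZABINSKY, "Pure adaptive search in Monte Carlo optimization", *Mathematical Programming*, 43(1989), 317-328.

[16] SCHEINBERG, K. and Z. XIONG, "Function-free optimization via comparison oracles", arXiv:2604.26867.

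[17] TARASOV, S.P., L.G. KHACHIYAN and I.I. ERLIKH, "The method of inscribed ellipsoids", *Soviet Mathematics Doklady*, 37(1988), 226-230.
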